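# UNIVERSALITY OF EIGENFUNCTION EXPANSIONS FOR ELLIPTIC EIGENPROBLEMS WITH INDEFINITE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Self-adjoint eigenproblems $Au=\lambda bu$ in which the weight $b$ changes sign go back to Hilbert. For second-order Dirichlet problems, Auchmuty, 2001 obtained the eigenfunctions with eigenvalues in $(0,\mu)$ as the nonzero critical points of the unconstrained functional

$$\mathcal G(u;\mu)=\frac12\langle \mathcal Au,u\rangle-\frac{\mu}{2}\int bu^2+\frac14\Big(\int bu^2\Big)^2. \tag{1.1}$$

This requires no sign condition on $b$; see also Auchmuty and Rivas, 2015. The expansion theorem in the first of these papers (its equation (1.19) and the end of its section 1.7) carries two restrictions: the weight is positive, and the function being expanded has finite energy. When $b\ne0$ a.e., either restriction may be dropped if the other is kept. Our subject is what remains when both are dropped.

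We use weights with values $\pm1$, so the natural space $L^2(|b|\,dx)$ is just $L^2(\Omega)$. Three elementary facts hold for every such weight. The eigenfunctions and their coefficient functionals form a biorthogonal system in $L^2(\Omega)$ which is total, meaning that a function is determined by its coefficients. The expansion of a function in $H^1_0(\Omega)$ converges. An eigenfunction with $\int be^2=\pm1$ obeys $\int e^2=o(|\lambda|)$.

We shall show that each of these facts is optimal, in the sense described next. The results hold for every symmetric, uniformly elliptic, second-order operator in divergence form with bounded measurable coefficients and nonnegative potential, under Dirichlet conditions on any bounded domain in $\mathbb R^n$. The weights may be taken equal to $1$ outside an arbitrarily small ball.

The main result, theorem 6.1, is that *every total biorthogonal expansion in a separable, infinite dimensional Hilbert space is an eigenfunction expansion*. Given such a system, there is a weight $b=\pm1$ and an almost isometric imbedding of the space into $L^2(\Omega)$ which carries the given vectors onto a subsequence of the eigenfunctions. It also carries the formal series of each vector, term by term, onto the full eigenfunction expansion of its image. The eigenvalues involved are positive and simple, so these eigenfunctions give nondegenerate critical points of (1.1).

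Next, when $n\ge2$, the exponent $2$ in $H^1_0=W^{1,2}_0$ cannot be lowered at all. Theorem 7.1 provides a weight $b=\pm1$ and a function in $\bigcap_{p<2}W_0^{1,p}(\Omega)$ which is not a limit of linear combinations of the terms of its own expansion, even in the sense of distributions. Finally, theorem 7.2 shows that no rate can be put into the estimate $\int e^2=o(|\lambda|)$.

Earlier work on these expansions centers on the Riesz basis property. Sufficient conditions, which restrict the way $b$ changes sign, were given by Beals, 1985, Ćurgus and Langer, 1989 and, for elliptic operators, Pyatkov, 2001. Volkmer, 1996 showed that the property can fail in one dimension, and explicit examples are due to Abasheeva and Pyatkov, 1997 and Fleige, 1998. For odd weights with one sign change it was characterized by Parfenov, 2003 and Kostenko, 2013. Ćurgus, Fleige and Kostenko, 2013 review this theory. Failure of the Riesz basis property leaves room for conditional convergence, or for summability, and theorem 7.1 excludes both. Systems which defeat every linear summation method are known for abstract compact operators (Markus, 1970), for exponentials (Baranov, Belov and Borichev, 2013) and for rank one perturbations of self-adjoint operators (Baranov and Yakubovich, 2016). Theorem 6.1 shows that any phenomenon of this kind which occurs for a real total biorthogonal system already occurs for the Dirichlet Laplacian with a weight $\pm1$.

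Section 2 describes the problem and proves the three elementary facts. In section 3 a small change of the weight is used to create one simple eigenfunction of a prescribed shape. Section 4 shows how the same region can be used repeatedly, and section 5 assembles the weight. The results stated above are deduced in sections 6 and 7.

Several of the tools are borrowed. A rapidly oscillating weight acts through its local averages, as in homogenization; see Nazarov, Pankratova and Piatnitski, 2011 for sign-changing weights. The decay estimate in lemma 3.1 uses the method of Agmon, 1982. The imbedding in section 6 comes from the small perturbation argument of Krein, Milman and Rutman; see Lindenstrauss and Tzafriri, 1977, section 1.a.

## 2 WEIGHTED EIGENPROBLEMS AND THEIR EXPANSIONS

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be bounded, open and connected. We study the weak form of

$$Au=-\operatorname{div}(a\nabla u)+cu=\lambda bu\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega. \tag{2.1}$$

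The following conditions are assumed throughout.

**(E1):** $a$ is a measurable, real symmetric matrix function, and there are constants $0<c_0\le c_1$ with $c_0|\xi|^2\le a(x)\xi\cdot\xi\le c_1|\xi|^2$ for all $\xi$ and a.e. $x$.

**(E2):** $c$ is in $L^\infty(\Omega)$ and $c\ge0$.

Functions are real valued, except where a complex parameter appears in section 3. The inner product and norm of $L^2(\Omega)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The space $V=H^1_0(\Omega)$ has the inner product

$$[u,v]=\langle\mathcal Au,v\rangle=\int(a\nabla u\cdot\nabla v+cuv)$$

and the norm $\|\cdot\|_V$. The dual norm on $V^*$ is $\|\cdot\|_*$. When $G\subset\Omega$ is open, $A_G^{-1}F$ denotes the solution in $H^1_0(G)$ of $Aw=F$ in $G$, extended by zero.

We use the weak and strong maximum principles and the De Giorgi–Nash theorem; see Gilbarg and Trudinger, 1983, chapter 8. In particular, solutions of equations with bounded data are continuous in the interior. When $S\subset G$ is compact,

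$$\max_S|z|\le C\|z\|\quad\text{for all } z\in V\text{ with }Az=0\text{ in }G. \tag{2.2}$$

Let $\mathcal W$ be the closed unit ball of $L^\infty(\Omega)$ with the weak-* topology, which is metrizable. A *sign weight* is a $b\in\mathcal W$ with $|b|=1$ a.e. For $b\in\mathcal W$, the formula $[K_bu,v]=\int buv$ defines a compact self-adjoint operator $K_b$ on $V$. The eigenvalues of (2.1), which we call the *eigenvalues of $b$*, are the reciprocals of the nonzero eigenvalues of $K_b$.

When $b$ is a sign weight, $K_b$ is injective. Thus $V$ has an orthogonal basis of eigenfunctions $e_i$, with eigenvalues $\lambda_i$, normalized so that

$$\langle be_i,e_k\rangle=(\operatorname{sgn}\lambda_i)\,\delta_{ik},\qquad \|e_i\|_V^2=|\lambda_i|.$$

The *expansion* of $f\in L^2(\Omega)$ is the formal series $\sum_\lambda P_\lambda f$ over the distinct eigenvalues, where

$$P_\lambda f=(\operatorname{sgn}\lambda)\sum_{\lambda_i=\lambda}\langle bf,e_i\rangle e_i. \tag{2.3}$$

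**Lemma 2.1** *Let $b$ be a sign weight. Then*

*(i) if $f\in L^2(\Omega)$ and $P_\lambda f=0$ for all $\lambda$, then $f=0$,*

*(ii) the expansion of each $f\in V$ converges to $f$ in $V$,*

*(iii) $\|e_i\|^2=o(|\lambda_i|)$ as $i\to\infty$, and*

*(iv) if $u_j$ are eigenfunctions with distinct eigenvalues $\sigma_j$, and $f\in L^2(\Omega)$ and the numbers $s_j$ obey*

$$\lim_{m\to\infty}\Big\|b\Big(f-\sum_{j\le m}s_ju_j\Big)\Big\|_*=0,$$

*then $P_{\sigma_j}f=s_ju_j$ for each $j$, and $P_\lambda f=0$ for every other eigenvalue.*

PROOF: In (i), $bf$ annihilates $V$, so $bf=0$. For $f\in V$ we have $[f,e_i]=\lambda_i\langle bf,e_i\rangle$. Hence $P_\lambda$ acts on $V$ as the orthogonal projection onto the eigenspace, and (ii) follows. The functions $|\lambda_i|^{-1/2}e_i$ are orthonormal in $V$, so they tend to zero in $L^2(\Omega)$ by Rellich's theorem. This is (iii). Finally (2.3) gives $\|P_\lambda f\|\le C_\lambda\|bf\|_*$, so in (iv) we may apply $P_\lambda$ term by term. □

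**Lemma 2.2** *(i) For each $\psi\in L^2(\Omega)$, the map $b\mapsto b\psi$ is continuous from $\mathcal W$ to $V^*$.*

*(ii) Let $\mathcal O\subset(0,\infty)\times V$ be open. The weights having a simple eigenvalue $\sigma$ and a corresponding eigenfunction $u$ with $(\sigma,u)\in\mathcal O$ form an open subset of $\mathcal W$.*

*(iii) Let $D\subset\Omega$ be a ball. Each neighborhood of $b$ in $\mathcal W$ contains a weight which equals $b$ off $D$ and has modulus $1$ on $D$.*

PROOF: The sets $\{\psi v:\|v\|_V\le1\}$ and $\{uv:\|u\|_V,\|v\|_V\le1\}$ are relatively compact in $L^1(\Omega)$. Bounded weak-* convergence is uniform on such sets. This proves (i), and shows that $K_b$ depends continuously on $b$ in the operator norm. An isolated simple eigenvalue persists under small perturbations, and it and its spectral projection vary continuously, so (ii) holds.

For (iii), cut $D$ into pieces of small diameter. On each piece replace $b$ by a function with values $\pm1$ and the same integral. The resulting weights converge to $b$ in $\mathcal W$ as the diameters tend to zero. □

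## 3 SIMPLE EIGENFUNCTIONS WITH A PRESCRIBED PROFILE

A *well* is a triple $(G,G^+,F)$ with the following properties.

**(W1):** $G$ and $G^+$ are open, $\overline G\subset G^+\subset\Omega$, and $G$ has smooth boundary. The set $G$ need not be connected.

**(W2):** $F\in C_c^\infty(G)$ is not identically zero, and does not change sign on any component of $G$.

The *profile* of the well is $w=A_G^{-1}F$. Its *footprint* is $U=S\cup Z$, where $S=\operatorname{supp}F$ and $Z=G^+\setminus G$.

In this section a well is fixed, together with a weight $b\in\mathcal W$ that vanishes on $G^+$. We shall make the profile very nearly an eigenfunction by changing $b$ slightly on the footprint. The parameter $M\ge1$ will be large, and constants $C$ do not depend on it.

**Lemma 3.1** *Let $f\in C_c^\infty(G)$ and let $v_M\in V$ solve $\mathcal Av_M+M\chi_{\Omega\setminus G}v_M=f$. Then $v_M\to A_G^{-1}f$ in $V$ as $M\to\infty$, and there is a $\delta>0$ with*

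$$\|v_M\|_{L^2(\Omega\setminus G^+)}\le Ce^{-\delta\sqrt M}. \tag{3.1}$$

PROOF: Put $v=A_G^{-1}f$. We have

$$\|v_M\|_V^2+M\int_{\Omega\setminus G}v_M^2=\langle f,v_M\rangle .$$

Thus $v_M$ is bounded in $V$, and any weak limit vanishes a.e. off $G$. Such a limit lies in $H^1_0(G)$, since $\partial G$ is smooth, and so it equals $v$. Also $\limsup\|v_M\|_V^2\le\langle f,v\rangle=\|v\|_V^2$, so the convergence is strong.

Let $d=\operatorname{dist}(\cdot,G)$, $\gamma=(M/c_1)^{1/2}$ and $z=e^{\gamma d}v_M$. Testing the equation with $e^{2\gamma d}v_M$ yields

$$\|z\|_V^2+\int_{\Omega\setminus G}\big(M-\gamma^2a\nabla d\cdot\nabla d\big)z^2=\langle f,z\rangle .$$

The integral is nonnegative, so $\|z\|_V\le\|f\|_*$. Since $d$ has a positive lower bound off $G^+$, (3.1) follows. □

Define $\mathcal A_M=\mathcal A+M\chi_Z$. For the rest of this section $V$ is complexified.

**Lemma 3.2** *There is a $\sigma_M\in[M^2,2M^2]$ such that, for all complex $\sigma$ on the circle with diameter $[0,\sigma_M]$, the operator $\mathcal A_M-\sigma b:V\to V^*$ has an inverse of norm at most $CM^n$.*

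PROOF: The operator $\mathcal A_M^{-1}b$ is compact and self-adjoint for the inner product defined by $\mathcal A_M$. The corresponding norm dominates $\|\cdot\|_V$. Hence it suffices to show that

$$\frac{|\nu|}{|\nu-\sigma|}\le CM^n \tag{3.2}$$

for each eigenvalue $\nu$ of $\mathcal A_Mv=\nu bv$.

Let $N$ be the number of these eigenvalues in $(0,2M^2]$. On the span of their eigenfunctions,

$$c_0\|\nabla v\|^2\le 2M^2\int b|v|^2\le2M^2\|v\|^2 .$$

Comparison with the Dirichlet Laplacian on a cube containing $\Omega$ gives $N\le CM^n$. The eigenvalues cut $[M^2,2M^2]$ into at most $N+1$ intervals. Let $\sigma_M$ be the midpoint of the longest. Then $|\nu-\sigma_M|\ge M^2/(2N+2)$ for all $\nu$, and therefore $|\nu|/|\nu-\sigma_M|\le4N+5$.

The distance from a real number to the circle is attained at $0$ or at $\sigma_M$. Thus $|\nu-\sigma|\ge\min(|\nu|,|\nu-\sigma_M|)$ on the circle, and (3.2) holds. □

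The eigenvalue that we create must be simple, so that its eigenfunction survives later changes of the weight. Simplicity will be obtained by analytic continuation from a problem with a positive eigenfunction. We use the following result of Gohberg and Krein, 1969, chapter I, theorem 5.1. *If $B(\zeta)$ is a holomorphic family of compact operators on a connected open subset of $\mathbb C$, then $\dim\ker(I-B(\zeta))$ is constant except at isolated points, where it is larger.*

**Theorem 3.3** *Let $(G,G^+,F)$ be a well with profile $w$ and footprint $U$, and let $b\in\mathcal W$ vanish on $G^+$. For each $\varepsilon>0$ there is a $\beta\in\mathcal W$ such that*

*(i) $\beta=b$ off $U$ and $\|\beta-b\|_\infty<\varepsilon$, and*

*(ii) $\beta$ has a simple eigenvalue greater than $1/\varepsilon$, with an eigenfunction $u$ obeying $\|u-w\|_V<\varepsilon$.*

PROOF: Write $F=F_+-F_-$, where $F_\pm\ge0$ are supported in different components of $G$. One of them may vanish. For $\zeta\in\mathbb C$ put

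$$F(\zeta)=F_++\zeta F_-,\qquad w(\zeta)=A_G^{-1}F(\zeta),\qquad\sigma(\zeta)=\tfrac12(1-\zeta)\,\sigma_M .$$

Then $w(-1)=w$. When $|\zeta|=1$ we have $|w(\zeta)|=A_G^{-1}|F|$. By the strong maximum principle, this function has a positive minimum $m_0$ on $S$.

When $|\zeta|=1$, $\sigma(\zeta)$ lies on the circle of lemma 3.2. Define

$$R(\zeta)=(\mathcal A_M-\sigma(\zeta)b)^{-1},\qquad u(\zeta)=R(\zeta)F(\zeta).$$

Let $v_M(\zeta)$ be the function of lemma 3.1 with $f=F(\zeta)$; it is affine in $\zeta$. Since $b=0$ on $G^+$,

$$(\mathcal A_M-\sigma(\zeta)b)\,v_M(\zeta)=F(\zeta)-(M+\sigma(\zeta)b)\,\chi_{\Omega\setminus G^+}v_M(\zeta).$$

The two lemmas give $\|u(\zeta)-v_M(\zeta)\|_V\le CM^{n+2}e^{-\delta\sqrt M}$, and hence

$$\max_{|\zeta|=1}\|u(\zeta)-w(\zeta)\|_V\to0\quad\text{as }M\to\infty. \tag{3.3}$$

Now $A(u(\zeta)-w(\zeta))=0$ in $G$. So (2.2) implies that, for large $M$, $|u(\zeta)|>m_0/2$ on $S$ whenever $|\zeta|=1$.

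Fix such an $M$. Wherever $R(\zeta)$ exists, $u(\zeta)$ is holomorphic with values in $V$. By (2.2), its restriction to $S$ is holomorphic with values in $C(S)$. Thus there is an open annulus containing the unit circle on which $R(\zeta)$ exists and $|u(\zeta)|>m_0/2$ on $S$. On this annulus define

$$W(\zeta)=F(\zeta)/u(\zeta)\ \text{ on }S,\qquad W(\zeta)=0\ \text{ off }S,$$

and let $B(\zeta)v=R(\zeta)(W(\zeta)v)$. This is a holomorphic family of compact operators on $V$. The kernel of $I-B(\zeta)$ consists of the solutions of

$$\big(\mathcal A_M-\sigma(\zeta)b-W(\zeta)\big)v=0, \tag{3.4}$$

and it always contains $u(\zeta)\ne0$.

At $\zeta=1$ we have $\sigma(1)=0$ and $F(1)\ge0$. Hence $u(1)>0$ in $\Omega$ and $W(1)\ge0$. If a real $v$ minimizes $\langle\mathcal A_Mv,v\rangle/\int W(1)v^2$, then so does $|v|$. The strong maximum principle then shows that $v$ has no zero in the connected set $\Omega$. Therefore the least eigenvalue of $\mathcal A_Mv=\nu W(1)v$ is simple and has a positive eigenfunction. That eigenfunction is not $W(1)$-orthogonal to $u(1)$, so the least eigenvalue is $1$. Thus the solution space of (3.4) is one dimensional at $\zeta=1$.

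By the theorem of Gohberg and Krein, it is one dimensional except at isolated points of the annulus. Choose a real, nonexceptional $\zeta$ so near to $-1$ that $\sigma(\zeta)\ge M^2/2$ and $\|u(\zeta)-u(-1)\|_V\le1/M$. Then $u(\zeta)$ and $W(\zeta)$ are real. Put

$$\beta=b+\frac{W(\zeta)-M\chi_Z}{\sigma(\zeta)}.$$

Equation (3.4) now reads $\mathcal Av=\sigma(\zeta)\beta v$. So $\sigma(\zeta)$ is a simple eigenvalue of $\beta$ with eigenfunction $u(\zeta)$. Off $U$ we have $\beta=b$, while on $U$ we have $b=0$ and $|\beta|\le C/M$. In view of (3.3), all the assertions hold when $M$ is large enough. □

## 4 NESTED WELLS

Several different eigenfunctions will have to approximate multiples of one function on the same ball. Each new well must therefore avoid the footprints of the earlier ones. A sequence of wells $(G_i,G_i^+,F_i)$ is said to be *nested in* $D$ if

$$G_1^+\subset D\quad\text{and}\quad G_{i+1}^+\subset G_i\setminus\operatorname{supp}F_i\quad\text{for all }i. \tag{4.1}$$

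The profiles of nested wells are orthogonal in $V$. Nevertheless they can be close to each other in weaker norms. For $1<p<2$ define

$$\|f\|_{(p)}=\begin{cases}\|f\|+\|\nabla f\|_{L^p}&\text{if }n\ge2,\\ \|f\|&\text{if }n=1.\end{cases}$$

By Hölder's inequality, $\|f\|_{(p)}\le C\|f\|_{(q)}\le C'\|f\|_V$ for $p\le q$, with constants independent of $p$ and $q$.

We need the following consequence of Meyers, 1963, theorem 1, and duality. *If (E1)–(E2) hold and $G$ is bounded with smooth boundary, then for all $s<2$ sufficiently near $2$,*

$$\|A_G^{-1}f\|_{W^{1,s}(G)}\le C\|f\|_{W^{-1,s}(G)}\quad\text{for } f\in C_c^\infty(G). \tag{4.2}$$

**Lemma 4.1** *Let $D$ be an open ball with $\overline D\subset\Omega$. There is a function $\psi$, positive on $D$ and zero elsewhere, with $\|\psi\|=1$ and with $\psi\in V$ when $n\ge2$, that has the following property. For each $\eta>0$ and $p\in(1,2)$ there is an infinite sequence of wells, nested in $D$, whose profiles obey $\|w_i-\psi\|_{(p)}<\eta$.*

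PROOF: In each case we define $\psi$ and a class of *large* open subsets of $D$, which includes $D$. We then show that each large set $P$ admits a well with

$$G^+\subset P,\qquad\|w-\psi\|_{(p)}<\eta,\qquad G\setminus\operatorname{supp}F\ \text{ large}. \tag{4.3}$$

The lemma follows by induction.

*The case $n\ge2$.* Let $\psi=A_D^{-1}\kappa$, where the constant $\kappa>0$ is chosen to make $\|\psi\|=1$. Choose $\tau>0$ so that $\|f\|_V<\tau$ implies $\|f\|_{(p)}<\eta/2$. Call $P$ large if some $f\in C_c^\infty(P)$ obeys $\|f-\psi\|_V<\tau$.

Given such $P$ and $f$, choose $G$ and $G^+\subset P$ obeying (W1), with $\operatorname{supp}f\subset G$. The function $A_G^{-1}\kappa$ is the orthogonal projection in $V$ of $\psi$ onto $H^1_0(G)$, so it is within $\tau$ of $\psi$. Approximating $\kappa$ in $L^2(G)$, we obtain a nonzero $f_0\ge0$ in $C_c^\infty(G)$ with

$$\|A_G^{-1}f_0-\psi\|_V<\tau. \tag{4.4}$$

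We now concentrate $f_0$ near a set of codimension two. Let $\rho\ge0$ be a smooth function on $\mathbb R^2$ with integral $1$ and support in the unit disc. For $0<r<1/2$ put

$$\Theta_r(y)=\sum_{z\in\mathbb Z^2}r^{-2}\rho\big((y-z)/r\big).$$

Let $\Gamma$ solve $\Delta\Gamma=\delta_0-1$ on the torus $\mathbb R^2/\mathbb Z^2$. Its gradient is in $L^s$ for all $s<2$. Fix $s<2$ such that (4.2) holds, $s\ge p$ and $s\ge 2n/(n+2)$. Then $\Theta_r-1=\operatorname{div}\xi_r$, where the smooth periodic fields $\xi_r=\nabla\Gamma*\Theta_r$ are bounded in $L^s$ of the torus, uniformly in $r$.

Let $x'$ denote the first two coordinates of $x$. For $0<\ell\le1$ define $F(x)=f_0(x)\Theta_r(x'/\ell)\ge0$. Then

$$F-f_0=\ell\operatorname{div}_{x'}\big(f_0\,\xi_r(x'/\ell)\big)-\ell\,\nabla_{x'}f_0\cdot\xi_r(x'/\ell).$$

Hence $\|F-f_0\|_{W^{-1,s}(G)}\le C\ell$, with $C$ independent of $r$ and $\ell$. By (4.2) and Sobolev's inequality, we may fix $\ell$ so small that, for every $r$, $F\not\equiv0$ and $\|A_G^{-1}(F-f_0)\|_{(p)}<\eta/2$. With (4.4), this gives $\|w-\psi\|_{(p)}<\eta$.

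The closed set $\Sigma=\{x:x'\in\ell\mathbb Z^2\}$ has zero capacity, so $C_c^\infty(G\setminus\Sigma)$ is dense in $H^1_0(G)$. Choose $f_1$ in this class with $\|f_1-\psi\|_V<\tau$. The support of $F$ lies within $r\ell$ of $\Sigma$, so it misses $\operatorname{supp}f_1$ when $r$ is small. Then (4.3) holds.

*The case $n=1$.* Let $\psi$ be the normalized solution of $A\psi=0$ in $D$ with equal, positive boundary values. Call $P$ large if it contains a compact interval $I$ with $\|\psi\|_{L^2(D\setminus I)}<\eta$.

Choose open intervals $I'$, $G$, $G^+$ with $I\subset I'$, $\overline{I'}\subset G$ and $\overline G\subset G^+\subset P$. Let $\tilde w\in H^1_0(G)$ equal $\psi$ on $\overline{I'}$ and solve $A\tilde w=0$ on $G\setminus\overline{I'}$. The maximum principle gives $0\le\tilde w\le\psi$, so $\|\tilde w-\psi\|<\eta$. In $G$, $A\tilde w$ is a combination of Dirac masses at the ends of $I'$. Their coefficients are nonnegative, because $\psi-\tilde w$ is nonnegative and vanishes on $I'$. They are not both zero, because $\tilde w\ne0$.

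Mollifications of these masses converge in $H^{-1}(G)$. A sufficiently fine one is a function $F\ge0$, supported in $G\setminus I$, for which (4.3) holds. □

## 5 CONSTRUCTION OF THE WEIGHT

For the rest of the paper, fix a sign weight $b_0$, for instance $b_0=1$, and an open ball $\omega$ with $\overline\omega\subset\Omega$. The ball may be as small as we please. A sign weight is *admissible* if it equals $b_0$ off $\omega$.

Choose open balls $D_1,D_2,\dots$ with disjoint closures in $\omega$. Let $\psi_k$ be the function of lemma 4.1 for $D_k$. The $\psi_k$ are orthonormal in $L^2(\Omega)$. Put $p_j=2-1/(j+1)$.

**Theorem 5.1** *For each $j\ge1$ let $\eta_j>0$, and let*

$$h_j=\sum_{k=j}^{N_j}\alpha_{jk}\psi_k$$

*be a nonzero finite sum. Let $\theta$ be a positive function on $(0,\infty)$ which tends to $0$ at infinity. Then there is an admissible weight $b$, with simple eigenvalues $0<\sigma_1<\sigma_2<\cdots$ and corresponding eigenfunctions $u_j$, such that for all $j$*

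*(i) $\|u_j-h_j\|_{(p_j)}<\eta_j$,*

*(ii) $\|b\psi_j\|_*<\eta_j$, and*

*(iii) $\|u_j\|^2>\theta(\sigma_j)\|u_j\|_V^2$.*

PROOF: We choose all the wells first. Put $\alpha_{jk}=0$ for $k>N_j$. For each $k$, lemma 4.1 provides wells $(G_{kj},G^+_{kj},F_{kj})$, $1\le j\le k$, nested in $D_k$, whose profiles obey

$$|\alpha_{jk}|\,\|w_{kj}-\psi_k\|_{(p_j)}<2^{-k}\eta_j .$$

Let $G_j$ and $G_j^+$ be the unions of the $G_{kj}$ and of the $G_{kj}^+$ over those $k\ge j$ with $\alpha_{jk}\ne0$. Let $F_j=\sum_k\alpha_{jk}F_{kj}$. Then $(G_j,G_j^+,F_j)$ is a well, and its profile $w_j=\sum_k\alpha_{jk}w_{kj}$ obeys $\|w_j-h_j\|_{(p_j)}<\eta_j$. Denote its footprint by $U_j$. From (4.1),

$$U_j\subset G_j^+\subset\bigcup_{k=j}^{N_j}D_k,\qquad G_j^+\cap(D_i\cup U_i)=\emptyset\quad\text{for }i<j. \tag{5.1}$$

Let $\beta_0$ be $0$ on $\bigcup_kD_k$ and $b_0$ elsewhere. Put $\mathcal N_0=\mathcal W$ and $t_0=0$. We shall find weights $\beta_j\in\mathcal W$, closed neighborhoods $\mathcal N_j\subset\mathcal N_{j-1}$ of $\beta_j$, and numbers $t_j>t_{j-1}$ such that

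(a) $\beta_j=\beta_{j-1}$ off $D_j\cup U_j$, and $|\beta_j|=1$ on $D_j$,

(b) $\|\beta_j\psi_k\|_*<\eta_k$ for all $k$, and

(c) each weight in $\mathcal N_j$ has a simple eigenvalue $\sigma_j\in(t_{j-1},t_j)$ with an eigenfunction $u_j$ obeying (i) and (iii).

Note that (b) holds for $j=0$. Suppose that the construction has been made up to $j-1$. By (a) and (5.1), $\beta_{j-1}$ vanishes on $G_j^+$. Put $\gamma=\frac12\|w_j\|^2/\|w_j\|_V^2$, and choose $t\ge t_{j-1}$ with $\theta<\gamma$ on $(t,\infty)$.

Apply theorem 3.3 to $\beta_{j-1}$ with a small $\varepsilon$. It yields a weight $\beta$, equal to $\beta_{j-1}$ off $U_j$, with three properties. First, $\beta$ lies in the interior of $\mathcal N_{j-1}$. Second, $\|\beta\psi_k\|_*<\eta_k$ for $k\le N_j$. Third, for some finite $t_j$, $\beta$ has a simple eigenvalue in $(t,t_j)$ with an eigenfunction $u$ obeying

$$\|u-h_j\|_{(p_j)}<\eta_j\quad\text{and}\quad\|u\|^2>\gamma\|u\|_V^2 .$$

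With this $t_j$ fixed, the weights having these three properties form an open subset of $\mathcal W$, by parts (i) and (ii) of lemma 2.2. By part (iii), this set contains a weight $\beta_j$ which equals $\beta$ off $D_j$ and has modulus $1$ on $D_j$. Let $\mathcal N_j$ be a closed neighborhood of $\beta_j$ within the open set. Then (a) and (c) hold. So does (b), since $\beta_j\psi_k=\beta_{j-1}\psi_k$ for $k>N_j$.

From (a) and (5.1), $\beta_j=\beta_k$ on $D_k$ for all $j\ge k$. Off the balls, each $\beta_j$ equals $b_0$. Thus the $\beta_j$ converge pointwise, and hence in $\mathcal W$, to an admissible weight $b$. This weight belongs to every $\mathcal N_j$, so (i) and (iii) hold. Finally $b\psi_j=\beta_j\psi_j$, which gives (ii). □

## 6 REALIZATION OF BIORTHOGONAL EXPANSIONS

Let $X$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. A *total biorthogonal system* in $X$ is a pair of sequences $\{x_j,y_j:j\ge1\}$ such that $(x_j,y_k)=\delta_{jk}$ and no nonzero vector is orthogonal to all the $y_j$. The $x_j$ are not required to be complete, and no bound on $|x_j|\,|y_j|$ is assumed.

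Let $b$ be a sign weight and $\Lambda$ an infinite set of simple eigenvalues of $b$. By lemma 2.1, their eigenfunctions and coefficient functionals form a total biorthogonal system in the closed subspace

$$X_\Lambda=\{f\in L^2(\Omega):P_\lambda f=0\text{ for all }\lambda\notin\Lambda\}.$$

The main theorem is a converse to this.

**Theorem 6.1** *Assume (E1)–(E2). Let $\{x_j,y_j\}$ be a total biorthogonal system in $X$ and let $0<\varepsilon<1$. There are an admissible weight $b$, simple eigenvalues $0<\sigma_1<\sigma_2<\cdots$ of $b$ and a linear map $T:X\to L^2(\Omega)$ such that*

*(i) $(1-\varepsilon)|x|\le\|Tx\|\le(1+\varepsilon)|x|$ for all $x$ in $X$,*

*(ii) $Tx_j$ is an eigenfunction of (2.1) with eigenvalue $\sigma_j$, and*

*(iii) for every $x$ in $X$, the expansion of $Tx$ is $\sum_j(x,y_j)\,Tx_j$. That is, $P_{\sigma_j}Tx=(x,y_j)Tx_j$, and $P_\lambda Tx=0$ for all other eigenvalues.*

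PROOF: The Gram–Schmidt process applied to $y_1,y_2,\dots$ gives an orthonormal basis $z_1,z_2,\dots$ of $X$. Let $J:X\to L^2(\Omega)$ be the linear isometry with $Jz_k=\psi_k$. Put

$$C_m=1+\sum_{j\le m}|x_j|\,|y_j|,$$

and choose $\eta_j>0$ with

$$2\sum_j\eta_j|y_j|<\varepsilon,\qquad\sum_jC_j\eta_j<\infty. \tag{6.1}$$

The vector $x_j$ is orthogonal to $y_1,\dots,y_{j-1}$, so $Jx_j=\sum_{k\ge j}(x_j,z_k)\psi_k$. Let $h_j$ be a nonzero partial sum of this series with $\|h_j-Jx_j\|<\eta_j$. Theorem 5.1, with any $\theta$, now provides $b$, $\sigma_j$ and $u_j$. The differences $d_j=u_j-Jx_j$ obey $\|d_j\|<2\eta_j$. Define

$$Tx=Jx+\sum_j(x,y_j)\,d_j .$$

By (6.1), $T-J$ has norm less than $\varepsilon$, so (i) holds. Biorthogonality gives $Tx_j=u_j$, which is (ii).

For (iii), let $r_m=x-\sum_{j\le m}(x,y_j)x_j$. Then

$$Tx-\sum_{j\le m}(x,y_j)u_j=Jr_m+\sum_{j>m}(x,y_j)d_j .$$

The last sum tends to $0$ in $L^2(\Omega)$, so its product with $b$ tends to $0$ in $V^*$. The vector $r_m$ is orthogonal to $y_1,\dots,y_m$, hence to $z_1,\dots,z_m$, and $|r_m|\le C_m|x|$. By part (ii) of theorem 5.1,

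$$\|bJr_m\|_*\le\sum_{k>m}|(r_m,z_k)|\,\|b\psi_k\|_*\le|x|\sum_{k>m}C_k\eta_k\to0 .$$

Now (iii) follows from part (iv) of lemma 2.1. □

For example, every Schauder basis of $\ell^2$, however conditional, is equivalent to a subsequence of suitably scaled eigenfunctions for some admissible weight. Here is an example at the other extreme.

**Corollary 6.2** *There are an admissible weight and a set $\Lambda$ of its simple positive eigenvalues such that the closed span of their eigenfunctions has infinite codimension in $X_\Lambda$.*

PROOF: Let $\{z_k\}$ be the standard basis of $\ell^2$. The vectors

$$x_j=2^jz_j-2^{j+1}z_{j+1},\qquad y_j=\sum_{k\le j}2^{-k}z_k$$

form a total biorthogonal system, and $\sum_k2^{-k}z_k$ is orthogonal to every $x_j$. Apply theorem 6.1 to the orthogonal sum $X$ of countably many copies of this system, and put $\Lambda=\{\sigma_j\}$. Then $TX\subset X_\Lambda$, and the closed span of the eigenfunctions has infinite codimension in $TX$. □

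The space $X_\Lambda$ is invariant under the compact operator $\mathcal A^{-1}b$ on $L^2(\Omega)$. So for this weight, spectral synthesis fails with infinite defect, although the eigenfunctions are complete.

## 7 SHARPNESS OF THE EXPANSION THEOREM AND THE NORM BOUND

Part (ii) of lemma 2.1 recovers each function in $W_0^{1,2}(\Omega)$ from its expansion. When $n\ge2$, no smaller exponent will do.

**Theorem 7.1** *Assume (E1)–(E2). There are an admissible weight $b$, a function $g\in L^2(\Omega)$ and a function $\phi\in C_c^\infty(\Omega)$ with*

$$\langle g,\phi\rangle=1\quad\text{and}\quad\langle P_\lambda g,\phi\rangle=0\ \text{ for every eigenvalue }\lambda. \tag{7.1}$$

*When $n\ge2$, $g$ belongs to $W_0^{1,p}(\Omega)$ for every $1\le p<2$.*

PROOF: Choose nonzero $\phi_k\ge0$ in $C_c^\infty(D_k)$ whose $C^k$ and $L^2$ norms are at most $2^{-k}$. Let $g_k$ be the multiple of $\psi_k$ with $\langle g_k,\phi_k\rangle=1$. Apply theorem 5.1 with

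$$h_j=g_j-g_{j+1},\qquad\eta_j=4^{-j}(1+\|g_j\|)^{-1}.$$

Put $d_j=u_j-h_j$ and $g=g_1+\sum_jd_j$. This series converges in $L^2(\Omega)$. When $n\ge2$ its terms lie in $V$. Since $p_j\to2$, it then converges in each $W_0^{1,p}(\Omega)$ with $p<2$.

We have

$$g-\sum_{j\le m}u_j=g_{m+1}+\sum_{j>m}d_j,\qquad\|bg_{m+1}\|_*\le\|g_{m+1}\|\,\eta_{m+1}\to0 .$$

By part (iv) of lemma 2.1, the nonzero terms in the expansion of $g$ are exactly the $u_j$.

For a bounded sequence $s=(s_k)$, the function $\phi_s=\sum_ks_k\phi_k$ is smooth, is supported in $\overline\omega$ and obeys $\|\phi_s\|\le\sup_k|s_k|$. Since $\sum_j\|d_j\|\le1/3$, the contraction mapping theorem in $\ell^\infty$ provides a solution of

$$s_k=1-\sum_{j\ge k}\langle d_j,\phi_s\rangle,\qquad k\ge1 .$$

Let $\phi=\phi_s$ for this solution. Then

$$\langle u_j,\phi\rangle=s_j-s_{j+1}+\langle d_j,\phi\rangle=0,\qquad\langle g,\phi\rangle=s_1+\sum_j\langle d_j,\phi\rangle=1,$$

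so (7.1) holds. □

Every distributional limit of linear combinations of the $P_\lambda g$ annihilates $\phi$. Thus no reordering, grouping or linear summation method applied to the expansion of $g$ can return $g$.

We turn lastly to the size of the critical points of (1.1). Let $\lambda\in(0,\mu)$ be a simple eigenvalue, with eigenfunction $e$ normalized by $\int be^2=1$. Then $v=(\mu-\lambda)^{1/2}e$ is a nondegenerate critical point; see Auchmuty, 2001, theorems 1.7.1 and 1.8.6. For a sign weight, (2.3) gives

$$\frac{\|v\|^2}{\mu-\lambda}=\|e\|^2=\|P_\lambda\|_{L^2\to L^2}.$$

This quantity equals $1$ when $b=1$. It is $o(\lambda)$ for every sign weight, by lemma 2.1.

**Theorem 7.2** *Assume (E1)–(E2), and let $\theta$ be any positive function on $(0,\infty)$ which tends to $0$ at infinity. There is an admissible weight with simple eigenvalues $\sigma_j\to+\infty$ such that*

$$\|P_{\sigma_j}\|_{L^2\to L^2}>\theta(\sigma_j)\,\sigma_j\quad\text{for all }j .$$

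*The weights of theorems 6.1 and 7.1 may be chosen to have this property too.*

PROOF: Use this $\theta$ in theorem 5.1, taking $h_j=\psi_j$ or the $h_j$ of either of those two proofs. The $\sigma_j$ tend to infinity, since the eigenvalues have no finite accumulation point. As $\int bu_j^2=\|u_j\|_V^2/\sigma_j$, the normalized eigenfunction $e$ belonging to $\sigma_j$ obeys

$$\|e\|^2=\sigma_j\,\frac{\|u_j\|^2}{\|u_j\|_V^2}>\theta(\sigma_j)\,\sigma_j . \qquad\square$$

These constructions prescribe only a subsequence of the eigenfunctions, and the weights oscillate on arbitrarily fine scales inside $\omega$. No claim is made for weights whose sign changes across a regular interface, which is the setting of the Riesz basis theorems cited in section 1.
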